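\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Sharp viscosity exponents for worst-case GMRES with shift-splitting and augmented Lagrangian preconditioners for the three-dimensional periodic Oseen problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Oseen equations with viscosity $\nu$, energy estimates allow about $1+R$ GMRES steps. Here $R=(\alpha+\beta)/\nu$ for the modified generalized shift-splitting preconditioner, and $R=1/(\nu(\nu+\gamma))$ for the augmented Lagrangian preconditioner. We prove that the powers of $\nu$ in these bounds are exact in the three-dimensional periodic box. We assume exact inner solves, shifts $\alpha,\beta\le1/\nu$, sufficiently fine stable Galerkin discretizations and worst-case right-hand sides. For each $\varepsilon>0$ we construct one H\"older continuous wind, independent of $\nu$ and of all parameters, for which GMRES almost stagnates during $\nu^{\varepsilon}R$ steps whenever $\nu$ is small. The worst count over uniformly bounded winds is therefore $\nu^{-1+o(1)}$ for fixed shifts or fixed $\gamma>0$, and $\nu^{-2+o(1)}$ for the pressure mass matrix preconditioner ($\gamma=0$). When $\alpha>0$, one $C^\infty$ wind already forces $\alpha/(\nu\log^{10}(1/\nu))$ steps. When $\alpha=0$, $\beta\le1$ and the wind is Lipschitz, $O(1+R^{3/4})$ steps suffice for the undiscretized problem.
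\end{abstract}

\section{Introduction}

Linearized incompressible flow is a principal source of saddle point problems
\begin{equation}\label{sp}
\cA\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=b
\end{equation}
in which $A$ is nonsymmetric and positive definite; see \cite{BGL}. For the Oseen equations, a preconditioner is judged by how the number of GMRES steps depends on the mesh size $h$ and on the viscosity $\nu$. This paper concerns the dependence on $\nu$.

The shift-splitting of Bai, Yin and Su \cite{BYS} was applied to \eqref{sp} by Cao, Du and Niu \cite{CDN}, and a second parameter was added in \cite{CLY,CM}. Huang, Wang, Xu and Cui \cite{HWXC} then proposed the modified generalized shift-splitting (MGSSP) preconditioner
\begin{equation}\label{mgssp}
\cP=\Omega+2\cA,\qquad \Omega=\begin{pmatrix}\alpha I&0\\0&\beta I\end{pmatrix},\qquad \alpha\ge0,\quad\beta>0 .
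\end{equation}
The preconditioners of \cite{CDN,CLY,CM} are scalar multiples of \eqref{mgssp} with doubled parameters, so they generate the same GMRES iterates. It is proved in \cite{HWXC} that the stationary MGSSP iteration always converges and that the preconditioned eigenvalues lie in a disc. The GMRES counts reported there hardly change between $\nu=1$ and $\nu=0.01$. The gain due to GMRES is not quantified, and the choice of $\alpha$ and $\beta$ is left open.

A closely related method is the ideal augmented Lagrangian (AL) preconditioner of Benzi and Olshanskii \cite{BO06}. One rewrites \eqref{sp} with $A_\gamma=A+\gamma BB^T$ in place of $A$, and uses
\begin{equation}\label{al}
\cP_\gamma=\begin{pmatrix}A_\gamma&B\\0&(\nu+\gamma)^{-1}I\end{pmatrix},\qquad\gamma\ge0 .
\end{equation}
For $\gamma=0$ this is the pressure mass matrix preconditioner of Elman and Silvester \cite{ES}, whose field of values was studied in \cite{KS,LW}. Benzi and Olshanskii \cite{BO11} proved convergence independent of $\nu$ for $\gamma\sim1/\nu$. For a grad-div variant, He and Olshanskii \cite{HO} bounded the relative residual after $n$ steps by $(1-c\nu(\nu+\gamma))^{n/2}$. Recent estimates for the associated stationary method are given in \cite{FNPS}.

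All of these are upper bounds, and computations make them look very pessimistic. In particular, a fixed $\gamma$ is observed to give almost constant counts \cite{BO06,FMW}. Slow convergence for abstract matrices, as in \cite{GPS}, does not show whether an actual Oseen operator can attain the bounds.

We show that it can. Consider the three-dimensional periodic problem with exact inner solves and $\alpha,\beta\le1/\nu$. Put $R=(\alpha+\beta)/\nu$ for \eqref{mgssp} and $R=1/(\nu(\nu+\gamma))$ for \eqref{al}. The stationary iterations halve the residual in $O((1+R)\log(2+R))$ steps. Our main result, Theorem~\ref{main}, gives for each $\varepsilon>0$ a fixed H\"older continuous wind for which full GMRES needs more than $\nu^\varepsilon R$ steps. This holds for all small $\nu$ and all the above parameters, on sufficiently fine meshes and for a suitable right-hand side. In the worst case, therefore, GMRES gains no power of the Reynolds number over the stationary iteration, however the parameters are tuned in this range. We know of no earlier matching lower bound. Theorems~\ref{smooth} and~\ref{lip} show that roughness of the wind is unnecessary for fixed $\alpha>0$, but matters when $\alpha=0$.

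Section 2 fixes the setting, and Section 3 proves the upper bound. Section 4 gives a spectral criterion for stagnation. The criterion is verified for a smooth wind in Section 5 and for arbitrary parameters in Section 6. Section 7 treats Lipschitz winds, and Section 8 contains the conclusions.

Throughout, $L=\log(1/\nu)$ and $\|\cdot\|$ is the $L^2$ norm. The positive constants $c,C$ do not depend on $\nu,h,\alpha,\beta,\gamma$. We write $X\asymp Y$ if $cY\le X\le CY$.

\section{The Oseen problem and the preconditioned matrices}

Let $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ and $0<\nu\le1$. A \emph{wind} is a real divergence-free field $w\in L^\infty(\mathbb T^3)^3$ with $|w|\le2$. Velocities belong to $H^1(\mathbb T^3)^3$, pressures belong to $L^2(\mathbb T^3)$, and both have mean zero. The blocks of \eqref{sp} are given by
\[
(Au,v)=\nu(\nabla u,\nabla v)+(w\cdot\nabla u,v),\qquad (Bp,v)=-(p,\dv v).
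\]
We fix a family of conforming spaces $V_h\times Q_h$ that is uniformly inf-sup stable and approximates every velocity and pressure as $h\to0$. We use $L^2$-orthonormal bases, so that $I$ in \eqref{mgssp} and \eqref{al} represents a mass matrix. Then
\begin{equation}\label{basic}
(Au,u)=\nu\|\nabla u\|^2,\qquad \|u\|,\ \|B^Tu\|\le\|\nabla u\|,\qquad
\|p\|\le C(\|\nabla u\|+\|Au\pm Bp\|).
\end{equation}
The same relations hold with $A^T$ in place of $A$, and for the undiscretized problem.

To treat both preconditioners at once, we adopt the convention
\begin{equation}\label{par}
\begin{array}{llll}
\text{MGSSP:}&0\le\alpha\le1/\nu,&0<\beta\le1/\nu,&\theta=2,\\
\text{AL:}&\alpha=0,&\beta=1/(\nu+\gamma),&\theta=\gamma\beta .
\end{array}
\end{equation}
In both cases $R=(\alpha+\beta)/\nu\le2\nu^{-2}$ and $0\le\theta\le2$. With $S=B^TA^{-1}B$, the right-preconditioned matrices are, respectively,
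\begin{equation}\label{K}
\cK=\tfrac12(I-\Omega\cP^{-1})\quad\text{and}\quad
\cK=\begin{pmatrix}I&0\\-B^TA_\gamma^{-1}&K\end{pmatrix},\quad K=(\nu+\gamma)S(I+\gamma S)^{-1}.
\end{equation}
The GMRES residuals satisfy $\|r_n\|=\min\|f(\cK)r_0\|$, where $f$ runs over the real polynomials of degree at most $n$ with $f(0)=1$.

The formulas \eqref{K} also define bounded injective operators on the mean-zero $L^2$ functions. When the distinction matters, we write $\cK_h$ for the matrix. Applying $\cK_h$ amounts to solving a coercive Galerkin problem with a matrix $A+c_1I+c_2BB^T$, where $c_1,c_2\ge0$. Here $-B^T$ is the divergence followed by the $L^2$ projection onto $Q_h$, and these projections converge strongly to the identity. For fixed $\nu$ and fixed parameters, Strang's lemma therefore gives
\begin{equation}\label{strong}
r_h\to r\ \text{ in }L^2\quad\Longrightarrow\quad\cK_hr_h\to\cK r\ \text{ in }L^2 .
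\end{equation}

The winds that we construct depend only on $y=x_3$. For $k\in\mathbb Z^2\setminus\{0\}$, a \emph{$k$-mode} is a function of $y$ multiplied by $e_k=e^{\ii(k_1x_1+k_2x_2)}$. We call $\mu$ a \emph{$k$-eigenvalue} if a nonzero $k$-mode $(u,p)\in H^1\times L^2$ satisfies
\begin{equation}\label{eig}
-\nu\Delta u+w\cdot\nabla u+\nabla p=\alpha\mu u,\qquad \dv u=\beta\mu p .
\end{equation}

\begin{lemma}\label{map}
If $\mu$ is a $k$-eigenvalue, then $\re\mu>0$, and $\mu/(1+\theta\mu)$ is an eigenvalue of the undiscretized operator $\cK$ with a $k$-mode as eigenfunction.
\end{lemma}
\begin{proof}
Let $x=(u,p)$ solve \eqref{eig}. Then $u\ne0$ and $\nu\|\nabla u\|^2=(\alpha\|u\|^2+\beta\|p\|^2)\re\mu$. Hence $\re\mu>0$ and $\Omega x\neq0$. For MGSSP we have $\cP x=(1+2\mu)\Omega x$ and $\cA x=\mu\Omega x$. For AL we have $Sp=\beta\mu p$ and $\Omega x=(0,\beta p)$. In both cases $\Omega x$ is the required eigenfunction.
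\end{proof}

Note that $\mu\mapsto\mu/(1+\theta\mu)$ does not increase distances in the right half-plane.

\section{Convergence of the stationary iterations}

We first prove the upper bound, in the norm that is used for the lower bounds. For AL it is a version of the estimates in \cite{BO11,HO}.

\begin{theorem}\label{upper}
For every wind, all parameters \eqref{par} and every $h$, and also without discretization,
\[
\|(I-\cK)^n\|\le C(1+R)^{1/2}e^{-cn/(1+R)} .
\]
The relative GMRES residual obeys the same bound.
\end{theorem}
\begin{proof}
For MGSSP, let $x=(u,p)$, $x'=(u',p')=\cP^{-T}\Omega x$ and $|x|_\Omega^2=(\Omega x,x)$. From $2\cA^Tx'=\Omega(x-x')$ we get
\[
|x|_\Omega^2-|x'|_\Omega^2=|x-x'|_\Omega^2+4\nu\|\nabla u'\|^2 .
\]
By \eqref{basic} and $\alpha\le1/\nu$,
\[
\|x'\|^2\le C(\|\nabla u'\|^2+\alpha^2\|u-u'\|^2)\le C_1\nu^{-1}(|x|_\Omega^2-|x'|_\Omega^2).
\]
Since $|\cdot|_\Omega^2\le\nu R\|\cdot\|^2$, it follows that $|x'|_\Omega\le q|x|_\Omega$, where $q^2=C_1R/(1+C_1R)$. Iterating and transposing, we find
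\begin{equation}\label{powers}
\|(\Omega\cP^{-1})^j\|^2\le C_1Rq^{2j-2}=(1+C_1R)q^{2j},\qquad j\ge0 .
\end{equation}
The binomial expansion of $(I-\cK)^n=2^{-n}(I+\Omega\cP^{-1})^n$ now gives the bound $(1+C_1R)^{1/2}((1+q)/2)^n$.

For AL, take a pressure $x$ and put $g=Kx$, $p=S^{-1}g$ and $u=A^{-1}Bp$. Then $g=B^Tu$, $(p,g)=\nu\|\nabla u\|^2$ and $x-g=\beta(p-\nu g)$. As $\beta\nu\le1$,
\[
\|x\|^2-\|x-g\|^2=\|g\|^2+2\beta\nu(\|\nabla u\|^2-\|g\|^2)\ge\beta\nu\|\nabla u\|^2 .
\]
Also $\|x-g\|\le C\beta\|\nabla u\|$ by \eqref{basic}. Hence $\|I-K\|^2\le CR/(1+CR)$. Finally, if $A_\gamma u=f$, then $(\nu+\gamma)\|B^Tu\|^2\le(f,u)\le\|f\|^2/\nu$. Thus $\|B^TA_\gamma^{-1}\|^2\le R$, and the claim follows from the triangular form \eqref{K}.
\end{proof}

\section{Stagnation of the GMRES method}

GMRES can remove isolated eigenvalues, so a lower bound must take their density into account; compare \cite{BK}. The next lemma gives a sufficient density in a thin wedge next to the imaginary axis. The Gaussian weight in its proof is borrowed from sampling theory in the Fock space \cite{SW}. Put $\vartheta_0=\pi/2-2/L$ and
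\[
\Gamma=\{z:\ \rho_0\le|z|\le\rho_1,\ |\arg z-\vartheta_0|\le1/L\},\qquad\text{where } L\le\rho_1/\rho_0\le e^{3L}.
\]

\begin{lemma}\label{poly}
Let $L$ be sufficiently large, and let the finite set $\Sigma\subset\mathbb C$ satisfy
\begin{equation}\label{net}
\operatorname{dist}(z,\Sigma)\le L^{-2}(\rho_0|z|)^{1/2}\qquad\text{for all }z\in\Gamma .
\end{equation}
Then $\max_\Sigma|f|\ge1-C/L$ for every real polynomial $f$ of degree at most $n\le\rho_1/(\rho_0L)$ with $f(0)=1$.
\end{lemma}
\begin{proof}
Let $M_0\ge1$ be the maximum of $|f|$ on the two segments $[0,\frac12\rho_1e^{\pm\ii\vartheta_0}]$. Bernstein's growth inequality gives $|f|\le C^nM_0$ for $|z|\le\rho_1$.

The segments cut the disc $|z|<\rho_1/2$ into two sectors of opening at most $\pi+4/L$. In a sector of radius $\rho$ and opening $\Theta$, the harmonic measure of the arc at $z$ is at most $\frac4\pi(|z|/\rho)^{\pi/\Theta}$, as one sees by mapping onto a half-disc. Using the two-constants theorem and $(\rho_1/\rho_0)^{2/L}\le e^6$, we obtain
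\begin{equation}\label{growth}
\log\frac{|f(z)|}{M_0}\le Cn\Big(\frac{|z|}{\rho_1}\Big)^{1-2/L}\le\frac CL\Big(1+\frac{|z|}{\rho_0}\Big),\qquad|z|\le\rho_1 .
\end{equation}
In particular $|f|\le CM_0$ for $|z|\le L\rho_0$, so $f$ varies by at most $CM_0/L$ on $|z|\le2\rho_0$. Since $f$ is real, there is a point $z_0=re^{\ii\vartheta_0}$ with $2\rho_0\le r\le\rho_1/2$ and $|f(z_0)|\ge(1-C/L)M_0$.

The closed disc of radius $d=r/(2L)$ about $z_0$ lies in $\Gamma$. On this disc, $|f|\le e^{r/\rho_0}|f(z_0)|$ by \eqref{growth}. Put $s=4L(r\rho_0)^{-1/2}$, so that $(sd/2)^2=r/\rho_0\ge2$. Then $|f(z)|e^{-s^2|z-z_0|^2}$ attains its maximum over the disc at a point $z_1$ with $|z_1-z_0|\le d/2$. The entire function
\[
g(z)=f(z)\exp\big(-s^2|z_1-z_0|^2-2s^2\overline{(z_1-z_0)}(z-z_1)\big)
\]
has modulus $|f(z)|e^{-s^2|z-z_0|^2+s^2|z-z_1|^2}$. Hence $|g(z_1)|\ge|f(z_0)|$, and $|g(z)|\le e|g(z_1)|$ for $|z-z_1|\le1/s$.

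By \eqref{net}, some $z_2\in\Sigma$ satisfies $s|z_2-z_1|\le6/L$. The Schwarz lemma gives $|g(z_2)|\ge(1-C/L)|g(z_1)|$. Therefore $|f(z_2)|\ge e^{-36/L^2}|g(z_2)|\ge1-C/L$.
\end{proof}

\begin{theorem}\label{crit}
Let $\nu$ be sufficiently small. Suppose that a finite set $\Sigma$ satisfies \eqref{net} and consists of numbers $\mu/(1+\theta\mu)$, where $\mu$ is a $k$-eigenvalue with $k_1>0$. Suppose also that different points of $\Sigma$ come from different $k$. Then, for every sufficiently small $h$, there is a real initial residual $r_0\neq0$ such that
\begin{equation}\label{stag}
\|r_n\|\ge(1-C/L)\|r_0\|
\end{equation}
for all $n\le\rho_1/(\rho_0L)$. The same holds without discretization.
\end{theorem}
\begin{proof}
It suffices to treat the largest such $n$. We use the minimax argument of \cite{GG,J}. Write $\Sigma=\{z_j\}$. By Lemma~\ref{poly} and the minimax theorem, there are weights $t_j\ge0$ with sum one such that $\sum t_j|f(z_j)|^2\ge(1-C/L)^2$ for all admissible $f$.

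Let $X_j$ be the normalized eigenfunctions of Lemma~\ref{map}. The functions $X_j$ and $\overline{X_j}$ have distinct wave vectors, so they are orthonormal. For $r=\sqrt2\,\re\sum t_j^{1/2}X_j$ we obtain $\|r\|=1$ and $\|f(\cK)r\|^2=\sum t_j|f(z_j)|^2$. This proves the undiscretized statement.

The vectors $\cK r,\dots,\cK^nr$ are linearly independent. Otherwise, since $\cK$ is injective, an admissible polynomial would annihilate $r$. The distance from $r$ to their span is thus continuous under small perturbations of all these vectors. Take $r_0$ to be the $L^2$ projection of $r$ onto $V_h\times Q_h$, apply \eqref{strong}, and enlarge $C$.
\end{proof}

\section{Spectral analysis for a smooth shear wind}

When $\alpha>0$, eigenfunctions without pressure are enough. They will be confined to layers in which the wind is constant.

\begin{lemma}\label{well}
There is an absolute constant $d>0$ with the following property. Let $q$ be real and continuous on $[y_-,y_+]\supset[-1,2]$. Suppose that $q\le0$ for $y\le0$, $q=0$ on $[0,1]$, $q\ge0$ for $y\ge1$, and $|q|\ge d^{-2}$ outside $[-d,1+d]$. Then the Neumann problem for $-\psi''+\ii q\psi=\lambda\psi$ has an eigenvalue with $|\lambda-\pi^2|<1$.
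\end{lemma}
\begin{proof}
Let $|\lambda|\le20$, and let $\psi$ solve the equation with $\psi(y_-)=1$ and $\psi'(y_-)=0$. Put $E=\int_{y_-}^0(|\psi'|^2+|q||\psi|^2)$. The mean of $|\psi|^2$ on $[-2d,-d]$ is at most $dE$. Hence $|\psi|^2\le CdE$ on $[-2d,0]$, and $\int_{y_-}^0|\psi|^2\le Cd^2E$. For small $d$,
\[
|\psi'(0)\overline{\psi(0)}|=\Big|\int_{y_-}^0|\psi'|^2+(\ii q-\lambda)|\psi|^2\Big|\ge E/2 .
\]
Thus $m_-=\psi(0)/\psi'(0)$ is holomorphic in $\lambda$ and is $O(d)$. Starting from $y_+$ gives a corresponding ratio $m_+=O(d)$ at $y=1$.

On $[0,1]$ the solution is proportional to $\chi(y)=m_-\cos(\sqrt\lambda y)+\sin(\sqrt\lambda y)/\sqrt\lambda$. The matching condition $\chi(1)=m_+\chi'(1)$ reads $\sin\sqrt\lambda/\sqrt\lambda+O(d)=0$, and Rouch\'e's theorem completes the proof.
\end{proof}

\begin{theorem}\label{smooth}
There are a wind $w=(W(y),0,0)\in C^\infty$ and $\nu_0>0$ with the following property. For $\nu<\nu_0$, $0<\alpha,\beta\le1/\nu$ and all $h<h_0(\nu,\alpha,\beta)$, the MGSSP preconditioned GMRES method has a real initial residual $r_0\ne0$ that satisfies \eqref{stag} for all $n\le\alpha/(\nu L^{10})$. The same holds without discretization.
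\end{theorem}
\begin{proof}
Moving left from $\pi$, place intervals $I_j$ of length $c_0j^{-2}$, $j\ge1$, each followed by a gap of length $c_0j^{-3}$. Choose $c_0$ so that the total length is $\pi$. Put $W=2^{-j}$ on $I_j$ and $W(0)=0$, and fill the gaps with rescaled copies of one smooth monotone step. The $l$th derivative in gap $j$ is $O(2^{-j}j^{3l})$. Hence the even $2\pi$-periodic extension of $W$ is smooth.

We may assume that $R_1=\alpha/\nu\ge L^{10}$. Take $\rho_0=L^7/R_1$ and $\rho_1=L^{-2}$. Given $z\in\Gamma$, put $\zeta=R_1z/(1-2z)$ and $\kappa=(\re\zeta)^{1/2}$. Then
\[
L^7/2\le|\zeta|\le2(\nu L)^{-2},\qquad\im\zeta\ge|\zeta|/2,\qquad\kappa\asymp(|\zeta|/L)^{1/2}.
\]
Choose $j$ with $\kappa/4<\nu2^j|\zeta|\le\kappa/2$. The number $2^{-j}\asymp\nu(L|\zeta|)^{1/2}$ lies between $\nu$ and $CL^{-1/2}$. So $j\le2L$, and $j\to\infty$ uniformly as $\nu\to0$.

Let $k_1=\lfloor\nu2^j\im\zeta\rfloor$, which lies in $[\kappa/10,\kappa/2]$. Choose an integer $k_2\equiv j\pmod{\lceil3L\rceil}$ within $4L$ of $(\kappa^2-k_1^2)^{1/2}$. Then $k$ determines $j$.

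The potential $q=k_1(W-2^{-j})/\nu$ is nondecreasing on $[0,\pi]$ and vanishes on $I_j$. Outside $I_j$ and the two adjacent gaps, $|q|\ge c|\zeta|\ge cL^7$. When $I_j$ is rescaled to unit length, these gaps have length $O(1/j)$ and the lower bound for the potential is at least $cL^3$. Lemma~\ref{well} therefore gives a Neumann eigenpair of $-\psi''+\ii q\psi=\lambda\psi$ on $[0,\pi]$ with $|\lambda|\le CL^4$. We fix one such pair for each $k$ and extend $\psi$ evenly and periodically.

The mode $u=(k_2,-k_1,0)\psi e_k$, $p=0$ solves \eqref{eig} with $R_1\mu=|k|^2+\ii k_12^{-j}/\nu+\lambda$. Hence
\[
|R_1\mu-\zeta|\le C(L\kappa+2^{-j}/\nu+L^4)\le C(L|\zeta|)^{1/2}.
\]
It follows that $|\mu/(1+2\mu)-z|\le CL^{-3}(\rho_0|z|)^{1/2}$. Only finitely many $k$ occur, so Theorem~\ref{crit} applies.
\end{proof}

\section{Spectral analysis for arbitrary parameters}

When $\alpha=0$, small eigenvalues must come from modes that carry pressure. We now use winds $w=(W(y),0,1)$, whose streamlines are curved. The aim is to make one eigenvalue small for each of very many wave vectors, while keeping control of its argument.

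We begin with a Riccati substitution, a standard device for equations with an exponential dichotomy \cite{Co}. Put
\begin{equation}\label{scale}
\kappa=|k|,\quad\xi=\frac{k_1}\kappa,\quad D=\frac1\kappa\frac d{dy},\quad U=\xi W,\quad\eta=\nu\kappa,\quad\sigma=\frac{\alpha\mu}\kappa,\quad\tau=\frac{\beta\mu}\kappa .
\end{equation}
On $k$-modes, the operator $-\nu\Delta+w\cdot\nabla-\alpha\mu$ acts as $\kappa(D+\ii U-\sigma+\eta(1-D^2))$. For periodic functions $a,P$, set $\lambda=a+\tau P$, $E=\exp(\kappa\int_0^y\lambda)$ and
\[
u=(\ii ak_1/\kappa,\ \ii ak_2/\kappa,\ 1)\,Ee_k,\qquad p=PEe_k .
\]
Then $\dv u=\beta\mu p$, and the momentum equations in \eqref{eig} become
\begin{equation}\label{ric}
\begin{aligned}
DP+\lambda+\lambda P+\ii U-\sigma+\eta(1-D\lambda-\lambda^2)&=0,\\
Da+P+(\lambda+\ii U-\sigma)a+\eta\big(a-(D+\lambda)^2a\big)&=0 .
\end{aligned}
\end{equation}
Let $\langle\cdot\rangle$ denote the mean over a period. If $\langle\lambda\rangle=0$, then $E$ is periodic and $\mu$ is a $k$-eigenvalue.

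We solve \eqref{ric} using the Wiener algebra norm $\|f\|_0=\sum_j|\hat f_j|$ and the norm $\|f\|_1=\|f\|_0+\|Df\|_0$. In the next lemma $\kappa,U,\sigma,\tau$ are independent complex variables, and $\nu=0$ is allowed.

\begin{lemma}\label{floq}
Let $\nu\ge0$, $\kappa\neq0$, $|\arg\kappa|<\pi/8$ and $\eta=\nu\kappa$. Suppose that $\omega=\|U\|_0+|\eta|+|\sigma|+|\tau|$ is less than a suitable absolute constant. Then \eqref{ric} has a unique small periodic solution, and $\|a\|_1+\|P\|_1\le C\omega$. The mean $\Lambda_\nu=\langle\lambda\rangle$ is holomorphic in $(\kappa,U,\sigma,\tau)$. With $\Lambda_*(\kappa,U)=\Lambda_0(\kappa,U,0,0)$ we have
\begin{equation}\label{visc}
\Lambda_\nu-\Lambda_0=-\eta(1+O(\omega)),\qquad\Lambda_0-\Lambda_*=O(|\sigma|+|\tau|).
\end{equation}
For real $\kappa$ and $U$, the function $\Lambda_*$ is purely imaginary and odd in $U$, and
\begin{equation}\label{spec}
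\begin{gathered}
\Lambda_0-\Lambda_*=\sigma(1+O(\omega))+\tau\big(v(\kappa,U)+O(\|U\|_0^3+|\tau|)\big),\\
v(\kappa,U)=\sum_j\frac{(j/\kappa)^2}{(1+(j/\kappa)^2)^2}|\hat U_j|^2 .
\end{gathered}
\end{equation}
All constants are absolute.
\end{lemma}
\begin{proof}
With $X=(a,P)$, write \eqref{ric} as $\cM_\nu X+\mathcal N(X)+\eta\mathcal R(X)=(\sigma-\ii U-\eta,\,0)$, where
\begin{gather*}
\cM_\nu X=(a+DP,\ (1-\eta D)Da+P),\qquad
\mathcal N(X)=((\tau+\lambda)P,\ (\lambda+\ii U-\sigma)a),\\
\mathcal R(X)=(-D\lambda-\lambda^2,\ a-2\lambda Da-aD\lambda-\lambda^2a).
\end{gather*}
At frequency $j$, put $d=\ii j/\kappa$ and $T=1-\eta d=1-\ii\nu j$. The symbol of $\cM_\nu$ is $\left(\begin{smallmatrix}1&d\\Td&1\end{smallmatrix}\right)$. For $j\ne0$ we have $|\arg(-Td^2)|\le3\pi/4$, so its determinant has modulus at least $c(1+|T||d|^2)$. Moreover $|T|\ge1$, and $|T|\le2$ when $|d|\le1$. Hence $\|\cM_\nu^{-1}Y\|_1\le C\|Y\|_0$.

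On a ball $\|X\|_1\le C\omega$, the map $\mathcal N$ has Lipschitz constant $O(\omega)$ in $\|\cdot\|_0$. The map $\mathcal R$ has Lipschitz constant $O(1)$ from $\|\cdot\|_1$ to $\|\cdot\|_0$. Both vanish at $0$. The contraction principle gives the solution, and holomorphy follows from the locally uniform convergence of the iterates. The second estimate in \eqref{visc} is then Cauchy's estimate.

If $X^0$ is the solution for $\nu=0$, then
\[
\cM_0(X-X^0)=-(\eta,0)-\big(\mathcal N(X)-\mathcal N(X^0)\big)-\eta\mathcal R(X)+\eta D(0,Da).
\]
Both $\cM_0^{-1}$ and $\cM_0^{-1}D$ are bounded in $\|\cdot\|_0$, and $\cM_0$ fixes constants. Thus $X-X^0=-(\eta,0)+O(|\eta|\omega)$ in $\|\cdot\|_0$. This proves the first estimate in \eqref{visc}.

Now let $\nu=0$, let $\kappa$ and $U$ be real, and put $J=1+|a|^2+2\re P=1+O(\omega)$. From \eqref{ric} and $a=\lambda-\tau P$ we get
\[
\tfrac12DJ=-J\re\lambda+(1+|a|^2)\re\sigma+|P|^2\re\tau .
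\]
Dividing by $J$ and averaging gives
\[
\re\Lambda_0=\big\langle(1+|a|^2)/J\big\rangle\re\sigma+\big\langle|P|^2/J\big\rangle\re\tau .
\]
So $\Lambda_*$ is imaginary. Conjugating \eqref{ric} shows that $\Lambda_*(\kappa,-U)=\overline{\Lambda_*(\kappa,U)}$, so $\Lambda_*$ is odd.

The last display also identifies $\partial_\sigma\Lambda_0$ and $\partial_\tau\Lambda_0$ at $\sigma=\tau=0$ with the two means. At that point $P=\ii D(1-D^2)^{-1}U+O(\|U\|_0^2)$. The means are therefore $1+O(\|U\|_0)$ and $v(\kappa,U)+O(\|U\|_0^3)$, and Taylor's formula gives \eqref{spec}.
\end{proof}

The term $\Lambda_*$ produces the imaginary part of the eigenvalue. We make it vanish to high order at $\xi=0$, so that it is very small on a wide cone of wave vectors. Its leading coefficient must stay away from zero, up to a small power of $\kappa$, on every scale.

\begin{lemma}\label{wind}
Let $m\ge3$ be odd. There are $t\in(0,\frac12m^{-2})$, $\kappa_0\ge1$ and a real, periodic, H\"older continuous function $W$ with $\|W\|_0=1$ such that
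\begin{equation}\label{flat}
|\Lambda_*(\kappa,\xi W)|\le C|\xi|^m
\end{equation}
for small complex $\xi$ and $|\arg\kappa|<\pi/8$. Moreover, for real $\kappa\ge\kappa_0$,
\begin{equation}\label{lead}
\begin{gathered}
\Lambda_*(\kappa,\xi W)=-\ii\xi^mH(\kappa)+O(|\xi|^{m+2}),\\
c\kappa^{-t}\le H(\kappa)\le C,\qquad c\kappa^{-t}\le v(\kappa,W)\le1,
\end{gathered}
\end{equation}
where $H$ is continuous. The constants depend on $m$.
\end{lemma}
\begin{proof}
\emph{One scale.} Let $\varphi(y)=\cos y+\cos(m-1)y$. For $x>0$, let $-\ii F(x)$ be the coefficient of $\xi^m$ in $\Lambda_*(1/x,\xi\varphi)$. By Lemma~\ref{floq} and Cauchy's estimate, $F$ is real and bounded. Here $D=x\,d/dy$ and $U=\xi\varphi$, and \eqref{ric} reads
\[
a+\ii U=-DP-aP,\qquad Da+P+(a+\ii U)a=0 .
\]
Solving order by order in $\xi$ gives trigonometric polynomials. Their coefficients are rational in $x$, and the denominators are products of factors $1+j^2x^2$. Thus $F$ is rational, and we may compute with formal power series in $\xi$ and $x$.

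Eliminating $U$ gives $(1-a^2)P=-Da+aDP$. Hence $a=-\ii U+O(x)$ and $P=-Da/(1-a^2)+O(x^2)$. Since $\langle U\rangle=0$,
\begin{align*}
\Lambda_*=-\langle aP\rangle=-\Big\langle\frac{a^2DP}{1-a^2}\Big\rangle&=\Big\langle\frac{2aP\,Da}{(1-a^2)^2}\Big\rangle\\
&=-2\ii x^2\Big\langle\frac{U(U')^2}{(1+U^2)^3}\Big\rangle+O(x^3).
\end{align*}
Consequently $F(x)=2\binom{-3}{(m-3)/2}\langle\varphi^{m-2}(\varphi')^2\rangle x^2+O(x^3)$. The mean in this formula equals $\langle\varphi^{m-1}(-\varphi'')\rangle/(m-1)$. It is positive, because both factors have nonnegative Fourier coefficients and both contain the frequency $m-1$.

It follows that $\int_0^\infty x^{-t-1}F(x)\,dx$ is analytic for $0<t<2$ and unbounded as $t\to2$. Its zeros are therefore isolated. Choose $t\in(0,\frac12m^{-2})$ at which it has a value $F_0\ne0$. The function $\psi(s)=e^{-ts}F(e^s)$ has integral $F_0$, and $\psi'$ is integrable. Fix $\ell>0$ with $\ell\int|\psi'|\le|F_0|/4$.

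\emph{Many scales.} For $l\ge l_0$, choose integers $K_l\in[e^{\ell l},e^{\ell(l+1)})$ one after another so that no integer relation
\begin{equation}\label{free}
\sum_lc_lK_l=0,\qquad0<\sum_l|c_l|\le m^2,
\end{equation}
holds. At most $m^2(2l+1)^{m^2}$ values are forbidden at step $l$, so this is possible if $l_0$ is large. Define
\[
W(y)=c_W\sum_{l\ge l_0}K_l^{-t/m}\varphi(K_ly),
\]
where $c_W$ has the sign of $F_0$ and normalizes $\|W\|_0$ to one. Since the $K_l$ grow geometrically, $W$ is H\"older continuous with exponent $t/m$. A single frequency $K_l\asymp\kappa$ gives $v(\kappa,W)\ge c\kappa^{-2t/m}\ge c\kappa^{-t}$ for large $\kappa$. The bound $v\le1$ is immediate.

\emph{Taylor coefficients.} The term of order $j$ in $\Lambda_*(\kappa,\cdot)$ comes from a bounded symmetric $j$-linear form. By uniqueness in Lemma~\ref{floq}, this form is translation invariant. It therefore vanishes on $j$ exponentials unless their frequencies sum to zero. Terms of even order vanish because $\Lambda_*$ is odd.

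Let $j\le m$ be odd, and suppose that $j$ frequencies of $W$ sum to zero. As \eqref{free} is excluded, those belonging to each index $l$ sum to zero separately. Some $l$ contributes an odd number of them. Let $n_1$ and $n_2$ be the signed counts of $\pm K_l$ and $\pm(m-1)K_l$. Then $n_1+(m-1)n_2=0$ and $n_1+n_2$ is odd. Hence $n_2\ne0$ and $|n_1|+|n_2|\ge m$. So $j=m$, and all the frequencies belong to the same $l$.

The coefficients of $\xi^j$ with $j<m$ thus vanish for real $\kappa$, and by holomorphy for complex $\kappa$. Cauchy's estimates give \eqref{flat} and the remainder in \eqref{lead}. By uniqueness, $\Lambda_*(\kappa,U(K_l\,\cdot))=\Lambda_*(\kappa/K_l,U)$. Therefore
\[
H(\kappa)=c_W^m\sum_lK_l^{-t}F(K_l/\kappa)=c_W^m\kappa^{-t}\sum_l\psi(\log K_l-\log\kappa).
\]
The last sum, multiplied by $\ell$, is a Riemann sum. It differs from $\int_{\ell l_0-\log\kappa}^\infty\psi$ by at most $\ell\int|\psi'|$. For large $\kappa$ it lies within $|F_0|/2$ of $F_0$, and so $H(\kappa)\asymp\kappa^{-t}$.
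\end{proof}

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$ there are a H\"older continuous wind $w=(W(y),0,1)$ and $\nu_0>0$ with the following property. Let $\nu<\nu_0$, and use the MGSSP or the AL preconditioner with any parameters \eqref{par}. For all $h$ below a threshold depending on $\varepsilon$, $\nu$ and the parameters, there is a real initial residual $r_0\ne0$ such that GMRES satisfies
\[
\|r_n\|\ge\Big(1-\frac C{\log(1/\nu)}\Big)\|r_0\|\qquad\text{for all }n\le\nu^\varepsilon R .
\]
The same holds without discretization.
\end{theorem}
\begin{proof}
Take an odd $m\ge30/\varepsilon$, put $\delta=1/m$, and let $W$ be given by Lemma~\ref{wind}. We may assume that $\nu^\varepsilon R\ge1$. We verify the hypotheses of Theorem~\ref{crit} with
\[
\rho_0=\nu^{-16\delta}/R,\qquad\rho_1=\nu^{12\delta}.
\]
This suffices, because $\rho_1/(\rho_0L)=\nu^{28\delta}R/L\ge\nu^\varepsilon R$ for small $\nu$. All error terms below are uniform in the parameters.

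\emph{Step 1: the eigenvalue equation.} Put $G(\kappa,\xi,\mu)=\kappa\Lambda_\nu$, with the substitutions \eqref{scale}. If $(\kappa,\xi)$ comes from a lattice point $k$, then the zeros of $G(\kappa,\xi,\cdot)$ are $k$-eigenvalues. Suppose that $\kappa$ and $\xi$ are real and
\begin{equation}\label{adm}
\kappa\ge\kappa_0,\qquad\nu^\delta\le\xi\le\nu^{\delta^2},\qquad\nu\kappa+\nu R|\mu|/\kappa\le\nu^{3\delta}.
\end{equation}
Then $\kappa\le1/\nu$, and $\omega$, $\xi\kappa^t$ and $|\tau|\xi^{-2}\kappa^t$ are all $O(\nu^{\delta^2/2})$. Write $G=G_1-G_2$ with $G_1=\kappa(\Lambda_0-\Lambda_*)$. By \eqref{visc}, \eqref{spec} and \eqref{lead},
\begin{equation}\label{G}
G_1=\mu M\big(1+O(\nu^{\delta^2/2})\big),\qquad G_2=N\big(1+O(\nu^{\delta^2/2})\big),
\end{equation}
where
\[
M=\alpha+\beta\xi^2v(\kappa,W),\qquad N=\nu\kappa^2+\ii\kappa\xi^mH(\kappa),\qquad\nu^{3\delta}\le\frac M{\nu R}\le1 .
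\]

\emph{Step 2: a real wave vector for each target.} Given $z\in\Gamma$, put $\mu_*=z/(1-\theta z)$ and $\kappa_*=(R|\mu_*|)^{1/2}$. Then
\[
\tfrac12\nu^{-8\delta}\le\kappa_*\le2\nu^{-1+6\delta},\qquad\frac\pi2-\frac4L\le\arg\mu_*\le\frac\pi2-\frac1{2L}.
\]
On the rectangle $\nu^{2\delta}\kappa_*\le\kappa\le2\kappa_*$, $\pi/4\le\vartheta\le\pi/2-L^{-2}$, define $\xi>0$ by $\xi^m=\nu\kappa\tan\vartheta/H(\kappa)$. Then $\arg N=\vartheta$ and $|N|=\nu\kappa^2/\cos\vartheta$. Furthermore,
\[
c\nu^{1-6\delta}\le\xi^m\le CL^2\nu^{6\delta-t},\qquad\nu\kappa+\nu R|\mu_*|/\kappa\le C\nu^{4\delta}.
\]
So \eqref{adm} holds for $\mu=\mu_*$, and it continues to hold if $\kappa$, $\xi$ and $|\mu|$ change by factors of at most two.

By \eqref{G}, the function
\[
\log\frac{G_2}{G_1}=\log\frac{|N|}{M|\mu_*|}+\ii(\vartheta-\arg\mu_*)+O(\nu^{\delta^2/2})
\]
is continuous on the rectangle. Its imaginary part has opposite signs on the two sides where $\vartheta$ is constant. The ratio $|N|/(M|\mu_*|)$ is at least $4$ for $\kappa=2\kappa_*$ and at most $CL^2\nu^\delta$ for $\kappa=\nu^{2\delta}\kappa_*$. So the real part has opposite signs on the other two sides. The Poincar\'e--Miranda theorem gives a point with $G(\kappa,\xi,\mu_*)=0$.

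\emph{Step 3: rounding to the lattice.} Let $k\in\mathbb Z^2$ be nearest to $\kappa(\xi,\sqrt{1-\xi^2})$, and put $\kappa'=|k|$ and $\xi'=k_1/|k|$. Then
\[
\Big|\frac{\kappa'}\kappa-1\Big|+\Big|\frac{\xi'}\xi-1\Big|\le\frac C{\kappa\xi}\le\frac{C\nu^{-3\delta}}{\kappa_*}=o(1).
\]
In particular $k_1>0$. On the complex bidisc about $(\kappa,\xi)$ with radii $\kappa/4$ and $\xi/4$, the estimates \eqref{visc} and \eqref{flat} give
\[
|G(\cdot,\cdot,\mu_*)|\le C(\kappa\xi^m+\nu\kappa^2+\nu\kappa_*^2)\le\nu^{1-\delta}\kappa_*^2 .
\]
Let $M',N'$ be the values of $M,N$ at $(\kappa',\xi')$. We have $M'|\mu_*|\ge\nu^{1+3\delta}\kappa_*^2$, so Cauchy's estimate yields
\[
|G(\kappa',\xi',\mu_*)|\le e_*M'|\mu_*|,\qquad e_*=C\nu^{-7\delta}/\kappa_*=O(\nu^\delta).
\]
Together with \eqref{G}, this shows that $N'=M'\mu_*(1+o(1))$. Applying \eqref{G} once more gives
\[
G(\kappa',\xi',\mu)=M'(\mu-\mu_*)+o(M'|\mu_*|)\qquad\text{for }|\mu-\mu_*|\le|\mu_*|/2 .
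\]
Hence $\partial_\mu G=M'(1+o(1))$ on the disc $|\mu-\mu_*|\le|\mu_*|/4$. That disc contains exactly one zero $\mu_k$, and
\[
|\mu_k-\mu_*|\le2e_*|\mu_*|\le C\nu^\delta(\rho_0|z|)^{1/2}.
\]
This zero is the only one within relative distance $1/8$ of $N'/M'$, so it depends on $k$ alone.

Only finitely many $k$ occur as $z$ varies. The numbers $\mu_k/(1+\theta\mu_k)$ satisfy \eqref{net} for small $\nu$, and Theorem~\ref{crit} completes the proof.
\end{proof}

Combining Theorems~\ref{upper} and~\ref{main} determines the exponents.

\begin{corollary}\label{cor}
In the setting of Section 2, let $n_*$ be the least number of GMRES steps that halves every initial residual, for every wind and every $h$. For each $\varepsilon>0$, all sufficiently small $\nu$ and all parameters \eqref{par},
\[
\max\{1,\nu^\varepsilon R\}\le n_*\le C(1+R)\log(2+R).
\]
In particular, $n_*=\nu^{-1+o(1)}$ for MGSSP with fixed $\alpha\ge0$ and $\beta>0$, and for AL with fixed $\gamma>0$. For the pressure mass matrix preconditioner, $n_*=\nu^{-2+o(1)}$.
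\end{corollary}

\begin{remark}
Boundedness of $n_*$ requires $\alpha+\beta\le\nu^{1-o(1)}$ for MGSSP and $\gamma\ge\nu^{-1+o(1)}$ for AL. So the power in the rule $\gamma\sim1/\nu$ of \cite{BO11} cannot be lowered. Since GMRES minimizes the residual, the lower bounds also apply to every method whose $n$th residual is $f(\cK)r_0$ with $\deg f\le n$ and $f(0)=1$.
\end{remark}

\section{Convergence for Lipschitz winds}

With $\alpha=0$ and a fixed $\beta\le1$, or with a fixed $\gamma\ge1$, no Lipschitz wind can replace the wind of Theorem~\ref{main} when $\varepsilon<1/4$. To see this we use Moret's inequality \cite{Mo}. If $K$ is invertible and $I-K$ is compact, then $n$ GMRES steps for $K$ give a relative residual of at most $\prod_{j\le n}s_j(I-K)s_j(K^{-1})$. Here $s_j$ denotes the $j$th approximation number.

\begin{theorem}\label{lip}
Let $w$ be a Lipschitz wind, and let the parameters \eqref{par} satisfy $\alpha=0$ and $\beta\le1$. There is a constant $C_w$, depending only on the Lipschitz constant of $w$, such that the GMRES residuals of the undiscretized problem satisfy
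\[
\|r_{n+1}\|\le2^{-n}\|r_0\|\qquad\text{for }n\ge C_w(1+R)^{3/4}.
\]
\end{theorem}
\begin{proof}
Consider AL first. The operator $I-\cK$ has norm at most $C(1+R)^{1/2}$ and maps into the pairs $(0,p)$, on which $\cK$ acts as $K$. Moreover, $K^{-1}=I+Y$ with $Y=\beta(S^{-1}-\nu I)$, and $I-K=KY$ with $\|K\|\le2$.

Let $\Pi$ be the projection onto solenoidal fields, and let $A_0$ be the compression of $A$ to them. Put $Z=\nabla(-\Delta)^{-1}$ and $Z_1=\Pi(w\cdot\nabla)Z$. Solving $Au=Bp$, $B^Tu=g$ in the form $u=Zg+u_0$, with $u_0$ solenoidal, gives
\[
S^{-1}-\nu I=Z^T(w\cdot\nabla)Z+Z_1^TA_0^{-1}Z_1 .
\]
Since $\Pi$ annihilates gradients, $Z_1g=-\Pi\sum_l(Zg)_l\nabla w_l$. Counting Fourier modes gives $s_j(Z),s_j(Z_1)\le Cj^{-1/3}$, and coercivity gives $s_j(A_0^{-1})\le C\nu^{-1}j^{-2/3}$. The operator $(w\cdot\nabla)Z$ is bounded. By the sum and product inequalities for singular values,
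\[
s_j(Y)\le C(j^{-1/3}+Rj^{-4/3}).
\]
Put $j_0=(1+R)^{3/4}$. If $n\ge j_0$ and $j\le n$, the right side is at most $C(j_0/n)^{1/3}(n/j)^{4/3}$. As $n^n/n!\le e^n$, Moret's product is at most $(Cj_0/n)^{n/3}$. For $n\ge C_wj_0$ this absorbs the factor $C(1+R)^{1/2}$ and proves the claim.

For MGSSP, the operator $I-2\cK=\Omega\cP^{-1}$ also maps into the pairs $(0,p)$, and its norm is bounded by \eqref{powers}. On these pairs, $2\cK=I-\beta(\beta I+2S)^{-1}$ is a multiple of the operator $K$ for $\gamma=2/\beta$. The same estimate follows.
\end{proof}

\begin{remark}
Fix $0<\beta\le1$ and take the smooth wind of Theorem~\ref{smooth}, without discretization. With any fixed $\alpha>0$, GMRES needs at least $\alpha\nu^{-1}L^{-10}$ steps in the worst case. With $\alpha=0$ it needs $O(\nu^{-3/4})$. For this wind, omitting the velocity shift thus gains a power of the Reynolds number, which is a partial answer to the parameter question of \cite{HWXC}.
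\end{remark}

\section{Conclusions}

For the three-dimensional periodic Oseen problem with exact inner solves and parameters \eqref{par}, the worst GMRES count over uniformly bounded winds and all right-hand sides is $(1+R)\nu^{o(1)}$. This one formula covers the shift-splitting, augmented Lagrangian and pressure mass matrix preconditioners. The slow convergence comes from a dense family of eigenvalues near the imaginary axis. Their eigenfunctions are mutually orthogonal, so nonnormality is not the cause.

The lower bounds are asymptotic in $\nu$, and the required mesh size has not been quantified. They do not conflict with the small counts observed for particular flows in \cite{BO06,FMW,HWXC}. We have not determined the exponents for no-slip boundaries, for two dimensions, or for Lipschitz winds with $\alpha=0$.

\end{document}
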